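\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qedproof}{\hfill$\blacksquare$}

\begin{document}
\title{Online Convex Optimization with Lockout: Sharp Rounding Exponents over Subpolynomial Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a relaxed schedule for $n$ on/off loads can be rounded online when the binary decisions must respect a lockout, i.e., a minimum off time. The error is measured on $d$ time-invariant linear outputs, to which each load contributes a vector of norm at most one. Offline, or without lockout, the Shapley--Folkman lemma bounds this error independently of $n$. We show that no such bound holds in general for online rounding with lockout, and we find the exact exponent. Fix $d$ and a common lockout of at least two rounds, and let the horizon tend to infinity more slowly than any power of $n$. The minimax expected error per round is then $n^{o(1)}$ for $d\le3$, $n^{1/3+o(1)}$ for $d=4$, and $n^{1/2+o(1)}$ for $d\ge5$. The lower bounds hold for randomized rules, for all longer horizons, and with any fixed preview. With five or more outputs, independent randomized rounding is therefore optimal in the worst case, up to a factor $n^{o(1)}$. The upper bounds for $d\le4$ are deterministic, grow linearly with the horizon, and apply to any finite-state model shared by the loads. We deduce bounds on the regret caused by binary constraints in setpoint tracking.
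\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{O}{nline} convex optimization (OCO) algorithms return continuous decisions, while many of the devices they control can only be on or off. The usual remedy is to solve a relaxed problem and round its solution in each round. The regret is then bounded by the regret of the relaxed algorithm plus a rounding error~\cite{ltc}. The first term is well understood. The second accumulates in every round, so it can dominate in the long run.

In demand response, rounding is complicated by lockout: a compressor that has been turned off must stay off for several minutes~\cite{zhang}. A rounding decision therefore restricts later ones, and it must be made before the later setpoints are known. The aggregator may also have several quantities to track, such as active and reactive power, line flows, or voltages~\cite{zhou}.

There are two standard estimates of the rounding error of $n$ loads. Independent randomization gives $O(\sqrt n)$. The Shapley--Folkman lemma gives a bound that does not depend on $n$, and is the usual justification for treating a large fleet as a convex resource. Under lockout, however, the lemma needs the whole relaxed schedule in advance.

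In this work, we determine what is achievable online. For a common lockout, $d$ time-invariant outputs, and a horizon that grows subpolynomially in $n$, the optimal worst-case error per round is $n^{\alpha_d+o(1)}$, where
\begin{equation}
\alpha_d=\begin{cases}0,& d\le 3,\\ 1/3,& d=4,\\ 1/2,& d\ge5.\end{cases}
\label{eq:alpha}
\end{equation}
Coordinating the loads thus removes nearly all of the rounding error when there are three outputs, and nearly none of it when there are five.

\paragraph*{Related work}
Our starting point is the work of Lesage-Landry, Taylor, and Callaway~\cite{ltc}, who round the iterates of online gradient descent independently and obtain an $O(\sqrt n)$ error per round. They represent lockout by availability parameters in the loss, so their comparator inherits the lockouts of the algorithm. We impose lockout as a constraint on the schedule. Randomized control of loads with cycling constraints is developed in~\cite{meyn,coffman}, and Lemma~\ref{lem:indep} below is a standard construction of that type. Error diffusion~\cite{bernstein} and rounding under dwell time constraints~\cite{zeile} bound the time-integrated error. We bound the error of the fleet in each round.

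The Shapley--Folkman lemma~\cite{starr} underlies the duality gap estimates of~\cite{aubin} and their application to unit commitment~\cite{bertsekas}. These estimates scale with the number of coupling constraints. For a causal problem posed on a scenario tree, that number is proportional to the size of the tree. Relaxation gaps of order $\sqrt n$ are known for restless bandits~\cite{gast}, where they come from random state transitions. Our loads are deterministic. The price of causality of~\cite{li} compares causal and clairvoyant dispatch of convex resources, whereas we compare two causal controllers, one relaxed and one binary. In discrepancy minimization with recourse~\cite{gupta}, changing a decision has a cost but is never forbidden.

Our upper bound uses Le~Cam's randomization criterion for comparing statistical experiments~\cite{lecam} and four results from convex geometry and discrepancy theory~\cite{bronshtein,bm,dntt,lsv}. The rate that it yields also appears in the quadrature of convex functions~\cite{knp}. The set of outputs that a fleet can reach in one relaxed round is a zonotope. Known results on approximation by zonotopes~\cite{blm,matousek} correspond to the exponent $(d-4)/(2d-2)$, which is below $\alpha_d$ for every $d\ge4$. Our lower bound reaches $\alpha_d$ by chaining many rounds. To our knowledge, neither the bounds nor the thresholds in~\eqref{eq:alpha} were known.

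The contributions of this paper are as follows.
\begin{itemize}
\item We give a deterministic online rounding rule for loads that share a finite-state model. Its error in round $t$ is $O(t\log n)$ for $d\le3$ and $O(t\,n^{1/3}\log n)$ for $d=4$ (Theorem~\ref{thm:upper}).
\item For any fixed lockout of two or more rounds and any growing horizon, we construct instances on which every randomized rule has average error at least $n^{1/3-o(1)}$ for $d=4$ and $n^{1/2-o(1)}$ for $d\ge5$ (Theorem~\ref{thm:lower}).
\item We obtain setpoint tracking problems with $d\ge4$ in which a relaxed online algorithm has total loss at most one, while every binary online algorithm has regret at least $n^{\alpha_d-o(1)}$ per round (Corollary~\ref{cor:regret}).
\end{itemize}

\section{Online rounding with lockout}
\label{sec:model}

There are $n$ loads and $T$ rounds. When load $i$ is on, it contributes $a_i\in\RR^d$ to the output, where $\|a_i\|\le1$ and $\|\cdot\|$ is the Euclidean norm. Let $A$ be the matrix with columns $a_i$. We write $\hat x_t\in\{0,1\}^n$ for the binary decision and $x_t\in[0,1]^n$ for the relaxed decision in round $t$. Both are zero for $t\le0$. The entrywise product is denoted by $\circ$, and $(r)_+=\max\{r,0\}$.

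Let $K\ge2$ be the lockout duration. A binary schedule is \emph{admissible} if, for every load, each run of zeros between two ones has length at least $K$. A \emph{relaxed schedule} is a sequence that satisfies, entrywise and for all $t$,
\begin{equation}
x_t\ge0,\qquad x_t+\sum_{s=t-K+1}^{t}(x_{s-1}-x_s)_+\le\one .
\label{eq:relaxed}
\end{equation}
This is the convex hull of the admissible schedules~\cite{rajan}. No tighter convex relaxation exists.

A \emph{rounding rule with preview} $W\ge0$ chooses $\hat x_t$ as a function of $x_1,\dots,x_{t+W}$ and of its own random bits. It knows $A$, $K$, and $T$, and it must always produce an admissible schedule. The usual online setting is $W=0$. The minimax rounding error is
\[
G_d(n,T)=\sup_{A}\ \inf_{\text{rules}}\ \sup_{x}\ \frac1T\sum_{t=1}^T\E\left\|A(\hat x_t-x_t)\right\|,
\]
where $x$ ranges over relaxed schedules fixed in advance. We omit $K$ and $W$ from the notation.

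Our upper bound holds in a more general setting. In a \emph{finite-state model}, all loads have the same finite set of states and the same initial state. Each state allows one or both of the actions on and off, and the state and action determine the next state. A state is \emph{branching} if it allows both actions. Let $B$ be the number of branching states.

In this setting, the relaxed input in round $t$ is a vector $q_t^\sigma\in[0,1]^n$ for each state $\sigma$. Its entry $i$ is the probability that load $i$ is on in round $t$ if it starts the round in state $\sigma$. In a state that is not branching, this probability is forced. The inputs define a Markov chain for each load. We let $\mu_t^\sigma(i)$ be the probability that the chain of load $i$ starts round $t$ in state $\sigma$, so that
\[
x_t=\sum_\sigma q_t^\sigma\circ\mu_t^\sigma .
\]

Lockout is a finite-state model with $B=2$. The states are \emph{on}, \emph{free}, and $K-1$ locked states that count the rounds spent off. Loads are initially free. Given a relaxed schedule, we set, entrywise and with $0/0=0$,
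\begin{equation}
q_t^{\mathrm{on}}=\frac{\min\{x_{t-1},x_t\}}{x_{t-1}},\qquad
q_t^{\mathrm{free}}=\frac{(x_t-x_{t-1})_+}{\phi_t},
\label{eq:policy}
\end{equation}
where $\phi_t=\one-x_{t-1}-\sum_{s=t-K+1}^{t-1}(x_{s-1}-x_s)_+$.

We now describe the rounding rule. Let $\HH$ be the set of support functions $h(a)=\max_{\lambda\in C}\lambda^\top a$ of the nonempty compact convex subsets $C$ of the unit ball of $\RR^d$. The set $\HH$ is convex. Its members are positively homogeneous, subadditive, and $1$-Lipschitz. For $c\in\RR^n$, define
\[
\Psi(c)=\max_{h\in\HH}\sum_{i=1}^n c(i)h(a_i),\qquad
\|c\|_\HH=\max\{\Psi(c),\Psi(-c)\}.
\]
The function $\Psi$ is subadditive. Because $\HH$ contains the linear functions of norm at most one, we have $\Psi(c)\ge\|Ac\|$.

Let $\nu_t^\sigma\in\{0,1\}^n$ indicate the physical loads that start round $t$ in state $\sigma$. For each branching state, with the indices $t$ and $\sigma$ dropped, the rule computes
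\begin{align}
\Pi&\in\argmin_{\Pi\ge0,\ \Pi\one=\one}\ \sum_{j=1}^n\Big\|\mu(j)a_j-\sum_{i=1}^n\nu(i)\Pi_{ij}a_i\Big\|,
\label{eq:match}\\
z&\in\argmin_{z\in\{0,1\}^n,\ z\le\nu}\ \left\|z-\nu\circ(\Pi q)\right\|_\HH .
\label{eq:round}
\end{align}
Step~\eqref{eq:match} matches each relaxed load with a bundle of fractions of physical loads that are in the same state and have nearly the same total output. Physical load $i$ then inherits the fractional decision $(\Pi q)(i)$. Step~\eqref{eq:round} rounds these decisions. It balances all support functions, and not just the current output, because they determine what the fleet can do in later rounds. Algorithm~\ref{alg:main} summarizes the rule.

\begin{algorithm}[!t]
\begin{algorithmic}[1]
\STATEx \textbf{Parameters:} $A$ and the finite-state model.
\STATEx \textbf{Initialization:} $\mu_1^\sigma=\nu_1^\sigma=\one$ in the initial state, and zero in all other states.
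\FOR{$t=1,2,\ldots,T$}
\STATE Receive the vectors $q_t^\sigma$. Under lockout, compute them from $x_t$ using~\eqref{eq:policy}.
\STATE In each branching state, obtain $z_t^\sigma$ from~\eqref{eq:match} and~\eqref{eq:round}. In every other state, set $z_t^\sigma=q_t^\sigma\circ\nu_t^\sigma$.
\STATE Implement $\hat x_t=\sum_\sigma z_t^\sigma$.
\STATE Compute $\mu_{t+1}^\sigma$ and $\nu_{t+1}^\sigma$.
\ENDFOR
\end{algorithmic}
\caption{Online rounding by matching}
\label{alg:main}
\end{algorithm}

\section{Error analysis}
\label{sec:analysis}

We begin with three lemmas. The first shows that independent rounding can be made to respect the lockout.

\begin{lemma}
\label{lem:indep}
For every relaxed schedule, the entries of~\eqref{eq:policy} lie in $[0,1]$. If the loads follow these probabilities independently, then $\hat x$ is admissible and, for all $t$,
\[
\E\hat x_t=x_t,\qquad \E\|A(\hat x_t-x_t)\|\le\frac{\sqrt n}{2}.
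\]
\end{lemma}

The proof is in Appendix~\ref{app:indep}. The second lemma shows that step~\eqref{eq:match} divides the existing mismatch between the two actions without increasing it.

\begin{lemma}
\label{lem:split}
Let $\mu,\nu,q\in[0,1]^n$, let $\Pi$ solve~\eqref{eq:match}, and let $y=\nu\circ(\Pi q)$. Then
\[
\Psi(q\circ\mu-y)+\Psi\big((\one-q)\circ\mu-(\nu-y)\big)\le\Psi(\mu-\nu).
\]
\end{lemma}

The proof is in Appendix~\ref{app:split}. The third lemma bounds the mismatch created by step~\eqref{eq:round}. Let $\beta_d=0$ for $d\le3$ and $\beta_d=(d-3)/(d-1)$ for $d\ge4$, so that $\alpha_d=\min\{\beta_d,1/2\}$.

\begin{lemma}
\label{lem:disc}
There is a constant $C_d$, depending only on $d$, with the following property. For every $\nu\in\{0,1\}^n$ and $0\le y\le\nu$, some $z\in\{0,1\}^n$ with $z\le\nu$ satisfies
\[
\|z-y\|_\HH\le C_d\,n^{\beta_d}\log(2n).
\]
\end{lemma}

The proof is in Appendix~\ref{app:disc}. Lemmas~\ref{lem:split} and~\ref{lem:disc} give an online counterpart of the Shapley--Folkman lemma.

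\begin{theorem}[Upper bound]
\label{thm:upper}
Suppose that the loads share a finite-state model with $B$ branching states. For every sequence of relaxed inputs and every round $t$, Algorithm~\ref{alg:main} uses only allowed actions and satisfies
\[
\|A(\hat x_t-x_t)\|\le 2BC_d\,t\,n^{\beta_d}\log(2n).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The algorithm is deterministic, so the relaxed inputs may depend on its past decisions. Under lockout, $B=2$ and the bound does not depend on $K$. The factor $t$ has an offline analogue: applied to the whole schedule, the Shapley--Folkman lemma gives an error of at most $dT$ per round.

Our main result shows that the dependence on $n$ in Theorem~\ref{thm:upper} for $d=4,5$, and in Lemma~\ref{lem:indep} for $d\ge5$, is essentially the best possible.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $d\ge4$, $K\ge2$, $W\ge0$, and $L\ge1$ be integers. Suppose that $n\ge16^L$ and $T\ge13L(K+W)$. There exist a matrix $A$ with nonnegative entries and a finitely supported distribution over relaxed schedules such that every rounding rule with preview $W$ satisfies
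\[
\frac1T\sum_{t=1}^T\E\|A(\hat x_t-x_t)\|\ \ge\ \frac{n^{\alpha_d-1/L}}{2^{12L+14}\,(K+W)}.
\]
This holds even if the rule knows the distribution.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We describe the idea informally here. One output counts the loads that are on. The other $D=d-1$ outputs give each load a position in a cube. The relaxed schedule asks for half of every load, so the rule must select a set of loads. Alternating pulses and the lockout then prevent it from adding loads to this set.

A good selection is unbalanced only at the smallest spatial scale. The schedule now discards randomly chosen slabs of the cube, starting with thin slabs and moving to thicker ones. Each step carries the imbalance to a larger scale. At scale $r$, each of the $r^{-D}$ cells has an imbalance of about $\sqrt{nr^D}$ loads. The rule can remove this imbalance by dropping the wrong loads. However, the schedule may test it at any time, and the tests charge about $r^2$ per misplaced load. Intervening at scale $r$ therefore costs about
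\[
\sqrt n\;r^{2-D/2},\qquad n^{-1/D}\le r\le1 .
\]
The minimum over $r$ is $1$ for $D=2$, $n^{1/3}$ for $D=3$, and $\sqrt n$ for $D\ge4$.

\begin{corollary}[Minimax rounding error]
\label{cor:exponent}
Fix $d\ge1$, $K\ge2$, and $W\ge0$, and let $T=T(n)\to\infty$. If $d\le4$, assume also that $T\le n^{o(1)}$. Then
\[
G_d(n,T)=n^{\alpha_d+o(1)}\qquad\text{as } n\to\infty .
\]
\end{corollary}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:upper} for $d\le4$ and from Lemma~\ref{lem:indep} for $d\ge5$. For the lower bound when $d\ge4$, apply Theorem~\ref{thm:lower} with
\begin{equation}
L=\left\lfloor\min\left\{\sqrt{\log_2 n},\ \frac{T}{13(K+W)}\right\}\right\rfloor .
\label{eq:L}
\end{equation}
Then $L\to\infty$, $2^{12L}=n^{o(1)}$, and $16^L\le n$ for large $n$. When $d\le3$, take $\|a_1\|=1$, all other columns zero, and $x_t=\one/2$ for $t\ge1$. This gives $G_d\ge1/2$.
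\end{IEEEproof}

\section{Application to demand response}
\label{sec:application}

Consider an aggregator whose loss in round $t$ is $f_t(x)=g_t(Ax)$, where $g_t$ is convex and $\Lambda$-Lipschitz. The function $g_t$ is revealed after the decision, and the sequence of losses does not depend on the aggregator's actions. Setpoint tracking corresponds to $g_t(y)=\|y-s_t\|$. We measure regret against the best admissible schedule in hindsight:
\[
\texttt{R}_T=\sum_{t=1}^Tf_t(\hat x_t)-\min_{b\ \text{admissible}}\ \sum_{t=1}^Tf_t(b_t).
\]
For an online algorithm whose decisions satisfy~\eqref{eq:relaxed}, let $\texttt{R}_T^{\mathrm{rel}}$ be the same expression with $x_t$ in place of $\hat x_t$.

\begin{corollary}[Regret due to binary constraints]
\label{cor:regret}
\mbox{}
\begin{enumerate}
\item Every relaxed online algorithm can be converted to an admissible binary one such that
\[
\E\left[\texttt{R}_T-\texttt{R}_T^{\mathrm{rel}}\right]\le\Lambda T\min\Big\{\frac{\sqrt n}{2},\,4C_dTn^{\beta_d}\log(2n)\Big\}.
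\]
\item Fix $d\ge4$ and $K\ge2$, and let $T=T(n)\to\infty$. There exist $A$ and a distribution over setpoint sequences for which one relaxed online algorithm always has total tracking loss at most $1$, while every admissible binary online algorithm has $\E[\texttt{R}_T]\ge T\,n^{\alpha_d-o(1)}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:regret}. Part~2 allows the binary algorithm to know the distribution and to use any method, whether or not it involves rounding. It is therefore also an integrality gap for multistage stochastic scheduling with minimum down times.

For example, tracking active and reactive power ($d=2$), or active power on three phases ($d=3$), has a rounding error that is logarithmic in the fleet size over a fixed horizon. With five general sensitivities per load, such as those of line flows or voltages, the worst-case error has the same exponent as under independent rounding.

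The factor $t$ in Theorem~\ref{thm:upper} only counts the rounds of the current demand response event. If $x_t=0$ for $K$ consecutive rounds, then $q_t^\sigma=0$ and $\hat x_t=0$ in those rounds. All relaxed and physical loads are then free, and Algorithm~\ref{alg:main} is back in its initial state.

These results have limitations. Theorem~\ref{thm:upper} controls only the outputs $Ax_t$, so constraints on individual loads must be part of the shared state model. A fleet with several models can be rounded one model at a time, in which case the bounds add. Step~\eqref{eq:match} is a second-order cone program, but step~\eqref{eq:round} is a discrepancy problem, and we make no claim about running time. Finally, the lower bound concerns worst-case fleets, and its constants make it informative only for very large $n$.

\section{Conclusion}
\label{sec:conclusion}

We have determined how the error of online rounding under a common lockout grows with the number of loads. Over horizons that grow subpolynomially, the exponent is $0$ for up to three linear outputs, $1/3$ for four, and $1/2$ for five or more. In the last case the result holds for every growing horizon, so the $\sqrt n$ term in regret bounds based on independent rounding cannot be improved by any power of $n$.

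Three questions are left open. We have not determined the exponents for $d\le4$ when the horizon is polynomial in $n$ or longer. We do not know whether a deterministic rule attains the exponent $1/2$ for $d\ge6$. It would also be useful to have a version of Algorithm~\ref{alg:main} that is fast enough for real-time dispatch.

\appendix

\subsection{Proof of Lemma~\ref{lem:indep}}
\label{app:indep}

Fix a load and drop its index. We show by induction that it is on in round $t$ with probability $x_t$, and that it is turned off in round $t$ with probability $(x_{t-1}-x_t)_+$.

The load starts round $t$ locked exactly when it was turned off in one of the rounds $t-K+1,\dots,t-1$. These events are disjoint. It therefore starts the round on with probability $x_{t-1}$ and free with probability $\phi_t\ge0$. If $x_t>x_{t-1}$, then~\eqref{eq:relaxed} reads $x_t-x_{t-1}\le\phi_t$. Hence both quantities in~\eqref{eq:policy} lie in $[0,1]$. The load is on in round $t$ with probability
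\[
\min\{x_{t-1},x_t\}+(x_t-x_{t-1})_+=x_t,
\]
and it is turned off with probability $x_{t-1}-\min\{x_{t-1},x_t\}$. This completes the induction.

Locked loads are never turned on, so $\hat x$ is admissible. By independence,
\[
\E\|A(\hat x_t-x_t)\|^2=\sum_{i=1}^n\|a_i\|^2x_t(i)(1-x_t(i))\le\frac n4 .
\]
Jensen's inequality gives the claim. \qedproof

\subsection{Proof of Lemma~\ref{lem:split}}
\label{app:split}

Let $r_j=\mu(j)a_j-\sum_i\nu(i)\Pi_{ij}a_i$ at the minimizer of~\eqref{eq:match}. We first bound $\sum_j\|r_j\|$ by the duality argument behind Le~Cam's criterion~\cite{lecam}.

Write the $j$th norm in~\eqref{eq:match} as a maximum over $\|\lambda_j\|\le1$. The objective is then affine in $\Pi$ and in $(\lambda_j)_j$, and both range over compact convex sets. We can therefore exchange the minimum and the maximum. Minimizing over each row of $\Pi$ gives
\[
\sum_j\|r_j\|=\max_{\|\lambda_j\|\le1}\Big[\sum_j\mu(j)\lambda_j^\top a_j-\sum_i\nu(i)h_\lambda(a_i)\Big],
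\]
where $h_\lambda(a)=\max_j\lambda_j^\top a$ belongs to $\HH$. Since $\lambda_j^\top a_j\le h_\lambda(a_j)$, we obtain
\begin{equation}
\sum_j\|r_j\|\le\Psi(\mu-\nu).
\label{eq:dual}
\end{equation}

Now let $h\in\HH$. Homogeneity, subadditivity, and $h(r_j)\le\|r_j\|$ give
\[
\mu(j)h(a_j)\le\|r_j\|+\sum_i\nu(i)\Pi_{ij}h(a_i).
\]
Multiplying by $q(j)$, summing over $j$, and maximizing over $h$ yields
\[
\Psi(q\circ\mu-y)\le\sum_jq(j)\|r_j\| .
\]
The same inequality holds with $\one-q$ and $\nu-y$ in place of $q$ and $y$, because $\Pi\one=\one$. Adding the two and using~\eqref{eq:dual} proves the lemma. \qedproof

\subsection{Proof of Lemma~\ref{lem:disc}}
\label{app:disc}

We use four published results. In (c) and (d), $|\cdot|$ is any norm on $\RR^n$, $\mathcal B$ is its unit ball, and $\RR^I$ is the coordinate subspace indexed by $I$. The hereditary discrepancy $\mathrm{hd}$ of the norm is the maximum, over $I\subseteq\{1,\dots,n\}$, of the smallest norm of a vector that is $\pm1$ on $I$ and zero elsewhere.
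\begin{enumerate}
\item[(a)] Let $d\ge2$ and $0<\varepsilon\le1$. The nonempty compact convex subsets of the unit ball of $\RR^d$ have an $\varepsilon$-net in the Hausdorff metric of size at most $\exp(c_d\,\varepsilon^{-(d-1)/2})$~\cite{bronshtein}.
\item[(b)] Every origin-symmetric convex body $P\subset\RR^k$ and its polar $P^\circ$ satisfy $\vol(P)\vol(P^\circ)\ge(c/k)^k$, where $c>0$ is an absolute constant~\cite{bm}.
\item[(c)] For an absolute constant $C$~\cite{dntt},
\[
\mathrm{hd}\le C\log(2n)\max_{I\ne\emptyset}\ \vol_{|I|}(\mathcal B\cap\RR^I)^{-1/|I|}.
\]
\item[(d)] For every $I$ and $y\in[0,1]^I$, there is a $z\in\{0,1\}^I$ with $|z-y|\le2\,\mathrm{hd}$~\cite{lsv}. The binary expansion argument of~\cite{lsv} applies to any norm.
\end{enumerate}

We may assume that $d\ge3$ by appending zero outputs. Consider the norm $|u|=\|u\|_\HH+\|u\|_1/n$. Fix a set $I$ of size $k\ge1$, and let
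\[
H=\{(h(a_i))_{i\in I}:h\in\HH\},\qquad\varepsilon=k^{-2/(d-1)}\ge\frac1n .
\]
The Hausdorff distance between two convex sets equals the uniform distance between their support functions on the unit ball. By (a), $H$ is therefore covered by $e^{c_dk}$ translates of $[-\varepsilon,\varepsilon]^I$.

The polar of $\mathcal B\cap\RR^I$ within $\RR^I$ is
\[
\operatorname{conv}(H\cup-H)+[-1/n,1/n]^I .
\]
Since $H$ is convex and contains zero, this set lies in $H-H+[-\varepsilon,\varepsilon]^I$. It is thus covered by $e^{2c_dk}$ cubes of side $6\varepsilon$, and its volume is at most $(6e^{2c_d}\varepsilon)^k$. By (b),
\[
\vol_k(\mathcal B\cap\RR^I)^{-1/k}\le\frac{6e^{2c_d}}{c}\,k\varepsilon\le\frac{6e^{2c_d}}{c}\,n^{\beta_d}.
\]
Applying (c), and then (d) on the support of $\nu$, proves the lemma. \qedproof

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The algorithm uses only allowed actions by construction. Let $\Delta$ be the bound in Lemma~\ref{lem:disc}, and define
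\[
M_t=\sum_\sigma\Psi(\mu_t^\sigma-\nu_t^\sigma),
\]
so that $M_1=0$. In round $t$, split $\mu_t^\sigma-\nu_t^\sigma$ into
\begin{align*}
c^{\sigma,1}&=q_t^\sigma\circ\mu_t^\sigma-z_t^\sigma,\\
c^{\sigma,0}&=(\one-q_t^\sigma)\circ\mu_t^\sigma-(\nu_t^\sigma-z_t^\sigma).
\end{align*}
If $\sigma$ is not branching, one of these vectors is zero and the other is $\mu_t^\sigma-\nu_t^\sigma$. If $\sigma$ is branching, Lemmas~\ref{lem:split} and~\ref{lem:disc} and the subadditivity of $\Psi$ give
\[
\Psi(c^{\sigma,1})+\Psi(c^{\sigma,0})\le\Psi(\mu_t^\sigma-\nu_t^\sigma)+2\Delta .
\]
Hence $\sum_{\sigma,u}\Psi(c^{\sigma,u})\le M_t+2B\Delta$.

Each vector $\mu_{t+1}^{\sigma'}-\nu_{t+1}^{\sigma'}$ is the sum of the $c^{\sigma,u}$ for which action $u$ leads from $\sigma$ to $\sigma'$. Moreover, $x_t-\hat x_t=\sum_\sigma c^{\sigma,1}$. Subadditivity and $\Psi(c)\ge\|Ac\|\ge0$ now give
\[
\max\{M_{t+1},\ \|A(x_t-\hat x_t)\|\}\le M_t+2B\Delta .
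\]
The theorem follows by induction on $t$. \qedproof

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $D=\min\{d-1,4\}$, so that $D\in\{3,4\}$ and $\alpha_d=1-2/D$. Set
\[
S=DL,\qquad m=\lfloor n^{1/S}\rfloor\ge2,\qquad N=m^S .
\]
We use $N$ loads and $D+1$ outputs. All other entries of $A$ are zero, and we ignore the other loads. For a vector $e$ and a set of loads $Q$, we write $e(Q)=\sum_{w\in Q}e(w)$.

\emph{Step 1: the fleet.}
Index the loads by arrays of digits $w=(w_{j,k})$, where $1\le j\le D$, $1\le k\le L$, and $w_{j,k}\in\{0,\dots,m-1\}$. Define
\[
p_j(w)=\sum_{k=1}^Lw_{j,k}(2m)^{-k}\in[0,1/2]
\]
and $a_w=(1,p_1(w),\dots,p_D(w))$. These vectors have norm at most $2$. We halve them in Step~7.

A \emph{$(j,k)$-slab} is a set of all loads with prescribed digits $w_{j,1},\dots,w_{j,k}$. For each pair $(j,k)$, there are $m^k$ slabs. Let $g=(2m)^{-k}/2$. On a slab $C$, the values of $p_j$ lie in an interval $[\theta,\theta+g]$, where $\theta\in[0,1/2]$ is a multiple of $2g$. Different slabs have different values of $\theta$. Define the \emph{hinge} $h_{j,\theta}(w)=(p_j(w)-\theta)_+$. On the set of loads, we then have
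\begin{equation}
\one_C=\frac{h_{j,\theta-g}-h_{j,\theta}-h_{j,\theta+g}+h_{j,\theta+2g}}{g}.
\label{eq:trapezoid}
\end{equation}
We use only the finitely many hinges that occur in~\eqref{eq:trapezoid}. Their thresholds lie in $[-1/8,3/4]$. Each of them therefore satisfies $0\le h\le1$ and $h(w)=(\lambda^\top a_w)_+$ for some $\|\lambda\|\le2$.

\emph{Step 2: the schedules.}
A sequence of \emph{pulses} $v_1,v_2,\ldots\in[0,1]^N$ defines the schedule with $x_{lK}=v_l$ and $x_t=0$ in all other rounds. This schedule satisfies~\eqref{eq:relaxed} whenever $v_l+v_{l+1}\le\one$ for all $l$.

List the $S$ digit positions as $(j_s,k_s)$, $s=1,\dots,S$, from finest to coarsest, so that $k_s=L-\lfloor(s-1)/D\rfloor$. For subsets $J_1,\dots,J_S$ of $\{0,\dots,m-1\}$, let
\[
F_s=\{w:w_{j_s,k_s}\in J_s\},\quad y_0=\tfrac12\one,\quad y_s=y_{s-1}\circ\one_{F_s}.
\]
Let $R=\lfloor W/(2K)\rfloor+1$. \emph{Stage} $s$ consists of $R$ repetitions of the two pulses $y_s,\ \one-y_s$.

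The \emph{main schedule} runs stages $0,1,\dots,S$ in order. For each $s$ and each hinge $h$, two \emph{test schedules} run stages $0,\dots,s$ and then end with, respectively,
\begin{enumerate}
\item[(i)] the pulse $y_s\circ\one_{\{h>0\}}$;
\item[(ii)] the two pulses $y_s$ and $(\one-y_s)\circ\one_{\{h>0\}}$.
\end{enumerate}
Because $y_{s+1}\le y_s$, consecutive pulses always sum to at most $\one$. The last pulse occurs by round $(W+2K)(4L+1)+2K$. We pad every schedule with zeros to length $T_0=13L(K+W)$, which leaves at least $K$ zero rounds at the end. Let $\mathcal X$ be the finite family of all these schedules, over all choices of $J_1,\dots,J_S$.

Fix a randomized rule for horizon $T_0$. Let
\[
\epsilon_t=\|A(\hat x_t-x_t)\|,\qquad\EE=\sum_{t=1}^{T_0}\epsilon_t,\qquad\Gamma=\max_{x\in\mathcal X}\E[\EE].
\]
We will bound $\Gamma$ from below. Let $X_s$ be the set of loads that are on at the first pulse of stage $s$, and let $e_s=\one_{X_s}-y_s$. The first pulse after stage $s$ comes $2RK>W$ rounds after $X_s$ is chosen. Hence $X_s$ is a function of $J_1,\dots,J_s$ and the rule's random bits only. It does not depend on what follows stage $s$.

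\emph{Step 3: the lockout preserves $X_s$.}
Let $U_l$ be the set of loads that are on at pulse $l$. Only $K-1\ge1$ rounds separate two consecutive pulses. A load in $U_l\cap U_{l+1}$ must therefore stay on during all of them. The first output counts the loads that are on, and $x_{lK+1}=0$. Thus
\begin{equation}
|U_l\cap U_{l+1}|\le\epsilon_{lK+1}.
\label{eq:disjoint}
\end{equation}
If $v_l+v_{l+1}=\one$, the first output also bounds the symmetric difference
\begin{align*}
|U_l^c\,\triangle\,U_{l+1}|&=2|U_l\cap U_{l+1}|+N-|U_l|-|U_{l+1}|\\
&\le2\epsilon_{lK+1}+\epsilon_{lK}+\epsilon_{(l+1)K}.
\end{align*}
Sum this inequality along stage $s$, including the extra pulse $y_s$ of test (ii) if it is present. The sum of the right-hand sides is at most $2\EE$. So $|U_l\,\triangle\,X_s|\le2\EE$ at the odd-numbered pulses of this run, and $|U_l\,\triangle\,X_s^c|\le2\EE$ at the even-numbered ones.

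We combine this with~\eqref{eq:disjoint}. If $U$ is the set of loads that are on at the first pulse after stage $s$, then
\begin{equation}
|U\setminus X_s|\le3\EE .
\label{eq:inside}
\end{equation}
If $U$ is the set of loads that are on at the last pulse of test (ii), then
\begin{equation}
|U\cap X_s|\le3\EE .
\label{eq:outside}
\end{equation}

\emph{Step 4: the tests control every slab.}
Fix $J_1,\dots,J_s$ and a hinge $h=(\ell)_+$, where $\ell(w)=\lambda^\top a_w$ and $\|\lambda\|\le2$. At the last pulse of test (i), the definition of $\epsilon_t$ and~\eqref{eq:inside} give
\begin{align*}
h^\top y_s=\ell^\top(y_s\circ\one_{\{h>0\}})&\le\ell^\top\one_U+2\EE\\
&\le h^\top\one_U+2\EE\le h^\top\one_{X_s}+5\EE .
\end{align*}
Hence $-h^\top e_s\le5\EE$ under test (i). The same argument with $\one-y_s$, $X_s^c$, and~\eqref{eq:outside} gives $h^\top e_s\le5\EE$ under test (ii).

The vector $e_s$ has the same distribution under both tests and under the main schedule. It follows that $\E|h^\top e_s|\le10\Gamma$. By~\eqref{eq:trapezoid}, for all $s$, $j$, and $k$,
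\begin{equation}
\E\sum_{(j,k)\text{-slabs }C}|e_s(C)|\le m^k\,\frac{40\Gamma}{g}=80(2m^2)^k\Gamma .
\label{eq:slabs}
\end{equation}

\emph{Step 5: the rule must drop the prescribed loads.}
Consider a main schedule, let $s\ge1$, and put $Y=X_{s-1}\cap F_s$. Then
\[
e_s-\one_{F_s}\circ e_{s-1}=\one_{X_s}-\one_Y .
\]
The $\ell_1$-norm of this vector is $2|X_s\setminus Y|+|Y|-|X_s|$. Since $y_s$ vanishes outside $F_s$, we have $|X_s\setminus F_s|=e_s(F_s^c)$. Applying~\eqref{eq:inside} to stage $s-1$ then gives
\[
|X_s\setminus Y|\le3\EE+e_s(F_s^c).
\]
Since $y_s(F_s)=y_{s-1}(F_s)$, we also have
\[
|Y|-|X_s|=e_{s-1}(F_s)-e_s(F_s)-e_s(F_s^c).
\]
The $\ell_1$-norm is therefore at most
\[
6\EE+e_s(F_s^c)-e_s(F_s)+e_{s-1}(F_s).
\]
The sets $F_s$ and $F_s^c$ are disjoint unions of $(j_s,k_s)$-slabs. Using~\eqref{eq:slabs} once for $e_s$ and once for $e_{s-1}$, and noting that $(2m^2)^{k_s}\ge6$, we obtain
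\begin{equation}
\E\|e_s-\one_{F_s}\circ e_{s-1}\|_1\le161(2m^2)^{k_s}\Gamma .
\label{eq:comply}
\end{equation}

\emph{Step 6: the imbalance moves to coarser scales.}
Now draw $J_1,\dots,J_S$ independently and uniformly among all subsets, and run the main schedule. An \emph{$s$-cell} is a set of all loads with prescribed digits in positions $s+1,\dots,S$ of our list. Define
\[
\Phi_s=\E\sum_{s\text{-cells }Q}|e_s(Q)| .
\]
The $0$-cells are single loads and every entry of $e_0$ is $\pm1/2$, so $\Phi_0=N/2$. The only $S$-cell is the whole fleet, so the first output gives $\Phi_S\le\Gamma$.

An $s$-cell $Q$ is the union of $(s-1)$-cells $Q_0,\dots,Q_{m-1}$, one for each value of the digit in position $s$. Let $c_r=e_{s-1}(Q_r)$. Let $\xi_r=1$ if $r\in J_s$ and $\xi_r=-1$ otherwise. By Step~2, the $\xi_r$ are independent uniform signs that are independent of $e_{s-1}$. We have
\[
(\one_{F_s}\circ e_{s-1})(Q)=\frac12\sum_rc_r+\frac12\sum_r\xi_rc_r .
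\]
A symmetric random variable $Z$ satisfies $\E|b+Z|\ge\E|Z|$ for every constant $b$. Khintchine's inequality gives
\[
\E_\xi\Big|\sum_r\xi_rc_r\Big|\ge\frac{\|c\|_2}{\sqrt3}\ge\frac{\|c\|_1}{\sqrt{3m}} .
\]
Conditionally on $e_{s-1}$, the expectation of $|(\one_{F_s}\circ e_{s-1})(Q)|$ is thus at least $\|c\|_1/(4\sqrt m)$. Summing over $Q$ and using~\eqref{eq:comply} yields
\begin{equation}
\Phi_s\ge\frac{\Phi_{s-1}}{4\sqrt m}-161(2m^2)^{k_s}\Gamma .
\label{eq:recursion}
\end{equation}

Multiply~\eqref{eq:recursion} by $(4\sqrt m)^s$ and sum over $s=1,\dots,S$. The sum telescopes to
\[
\frac N2\le\Gamma\Big[4^Sm^{S/2}+161\sum_{s=1}^S4^s\,2^{k_s}\,m^{s/2+2k_s}\Big].
\]
Since $s\le D(L-k_s+1)$ and $D\le4$, we have $s/2+2k_s\le2L+2$. Also, $S\le4L$ and $\sum_s4^s2^{k_s}\le\frac43\,2^{9L}$. The bracket is therefore at most $216\cdot2^{9L}m^{2L+2}$. Because $m^{2L}=N^{2/D}=N^{1-\alpha_d}$, we conclude that
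\[
\Gamma\ge\frac{N^{\alpha_d}}{432\cdot2^{9L}\,m^2}.
\]

\emph{Step 7: normalization and repetition.}
Halving the vectors $a_w$ gives them norm at most one and halves every error. We have $N\ge2^{-DL}n$, $D\alpha_d\le2$, and $m^2\le n^{1/L}$. Every randomized rule therefore satisfies
\[
\Gamma\ge\Gamma_0:=2^{-11L-10}\,n^{\alpha_d-1/L}.
\]
There are finitely many deterministic rules on $\mathcal X$. By the minimax theorem, there is one distribution on $\mathcal X$ under which every rule has expected total error at least $\Gamma_0$.

Concatenate $\lfloor T/T_0\rfloor\ge T/(2T_0)$ independent samples from this distribution, which we call episodes, and pad with zeros. The result satisfies~\eqref{eq:relaxed}, because each episode ends with $K$ zero rounds. Fix an episode and condition on all the others. The restriction of an admissible schedule to an interval is admissible, so any rule for horizon $T$ induces a randomized rule with preview $W$ for this episode. Each episode thus contributes at least $\Gamma_0$ to the expected total error. The average error per round is at least
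\[
\frac{\Gamma_0}{26L(K+W)},
\]
and $26L\le2^{L+4}$ gives the theorem. \qedproof

\subsection{Proof of Corollary~\ref{cor:regret}}
\label{app:regret}

For part~1, run the relaxed algorithm and round its decisions with Algorithm~\ref{alg:main} or with the rule of Lemma~\ref{lem:indep}, whichever has the smaller bound. Then use $f_t(\hat x_t)-f_t(x_t)\le\Lambda\|A(\hat x_t-x_t)\|$.

For part~2, take $A$ and the random schedule $x$ of Theorem~\ref{thm:lower}, with $W=0$ and $L$ as in~\eqref{eq:L}. Set $x_{T+1}=0$. The vectors $x_t$ take finitely many values. Assign to these values distinct labels $\zeta(\cdot)\in\RR^d$ of norm at most $1/T$, and define the setpoints
\[
s_t=Ax_t+\zeta(x_{t+1}).
\]
A relaxed algorithm knows that $x_1=0$. After playing $x_t$ and observing $s_t$, it recovers $x_{t+1}$ from the label. Its total loss is at most $1$.

The decision of a binary online algorithm in round $t$ depends only on its random bits and on $s_1,\dots,s_{t-1}$, which are functions of $x_1,\dots,x_t$. The algorithm is therefore a rounding rule with $W=0$. By Theorem~\ref{thm:lower}, its expected total loss is at least $Tn^{\alpha_d-o(1)}-1$.

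It remains to bound the loss of the comparator. The Shapley--Folkman lemma~\cite{starr} states that a point in a sum of convex hulls of subsets of $\RR^k$ can be written so that all but $k$ summands lie in the subsets themselves. Consider one episode. By Lemma~\ref{lem:indep}, the relaxed schedule of each load is a convex combination of admissible schedules that vanish in the last $K$ rounds. The outputs over the episode lie in a space of dimension at most $5T_0=65LK$. We can therefore give such an admissible schedule to all but $65LK$ loads without changing any output. Leave the remaining loads off, and concatenate the episodes. This gives an admissible schedule with total loss at most $65LKT+1$, which is $Tn^{o(1)}$. Subtracting proves part~2. \qedproof

\end{document}
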